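# Delayed Self Reinforcement on Balanced Digraphs with Integer Weights: the Optimal Worst-Case Response of Anonymous Linear Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Local memory shortens the response of a bounded-degree undirected network of $n$ agents from order $n^2$ to order $n$ updates. On directed networks, the available guarantees depend on complex Laplacian eigenvalues that the agents do not know. This article determines what memory can achieve on fixed, balanced digraphs with integer weights. Let the total link weight be at most $m$ and the tracking lag without memory be at most $H$, where $m\le H\le m^2$. The contributions are: (i) a formula that expresses the asymmetry of the inverse pinned Laplacian through a random Euler circuit; (ii) a delayed self reinforcement (DSR) law with two delays whose settling time, cohesion deviation and tracking error, measured on average over the agents, are $O(\sqrt{mH})$ on every such network; and (iii) matching worst-case lower bounds for linear laws with unlimited memory that use neither agent identities nor knowledge of the graph. The lower bound on the cohesion deviation is for convergent, time-invariant laws that sense the source only through relative measurements. Consequently, among anonymous linear laws, the optimal worst-case time for average consensus on unweighted, strongly connected, balanced digraphs of bounded degree is $\Theta(n^{3/2})$. With only one delay and constant gains, the worst-case time constant remains at least of order $n^2$.

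## 1 Introduction

This work asks how much cohesion a directed network can gain from the memory of its agents. When only a few agents sense the desired response, the others follow with a lag, and the group spreads out during each transition. Delayed self reinforcement (DSR), proposed by Devasia [1], reduces this spread by reusing information that each agent has already received. The links remain unchanged and may be directed. However, the cohesion guarantee in [1] is obtained for a given network as the delay tends to zero or the motion becomes slow. When the update rate is bounded [2], the delay cannot be made small, and the issue is how the achievable cohesion scales with the network.

For undirected networks, the benefit of memory is well understood. One stored value per agent gives a square-root improvement in the convergence time [3]. Olshevsky [4] showed that such a law reaches average consensus in order $n$ updates on every connected undirected graph, given only a bound on $n$. Additional memory does not improve the rate that can be guaranteed over an interval of real eigenvalues [5,6]. These results rely on a real Laplacian spectrum.

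Directed links make the spectrum complex, and momentum can then cause instability. Stability conditions for DSR on digraphs are given in [1,7], and polynomial filters for complex spectra are studied in [8,9]. They require information about the eigenvalues. The classical bound for all digraphs, $|\arg\lambda|\le\pi/2-\pi/n$ (see [10]), allows slow modes that are almost purely oscillatory. Even for balanced digraphs, which are the standard setting for average consensus [11], the best known worst-case guarantee for anonymous linear laws appears to be that of memoryless averaging. It is of order $n^2$ for unweighted graphs of bounded degree [12]. Finite-time schemes [13] need only order $n$ updates, but they use coefficients computed for the particular graph and a memory that grows with $n$. This motivates the search for one fixed law that improves the worst case over all such networks.

The main contribution of this article is such a law, together with a proof that its order cannot be improved by anonymous linear laws. The network is fixed and balanced, with integer weights. If $m$ bounds the total weight and $H\in[m,m^2]$ bounds the lag without DSR, then the optimal worst-case response time is of order $\sqrt{mH}$ (Theorems 2 and 3). The improvement is possible because modes that are much slower than $1/m$ are nearly real. This follows from an exact formula involving random Euler circuits (Theorem 1). For average consensus on unweighted balanced digraphs of bounded degree, the optimal order is $n^{3/2}$. Two delays attain it, whereas one delay with constant gains leaves a time constant of order at least $n^2$ (Theorem 4). Thus both the optimal exponent and the memory needed differ from the undirected case.

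## 2 Worst-case cohesion problem

This section defines the networks, the update laws and the measures of performance.

### 2.1 Network dynamics

The agents are the nodes $1,\dots,n$, and the source is the node $s=n+1$. The weight $w_{ij}\ge0$ is positive when agent $i$ senses node $j$, which is then called a neighbor of $i$. Self-weights are allowed. Let

$$
d_i=\sum_{j=1}^{n+1}w_{ij},\qquad D=\operatorname{diag}(d_i),\qquad W=(w_{ij})_{i,j\le n},\qquad B=(w_{is})_{i\le n}.
$$

The pinned Laplacian is $K=D-W$. Its normalized forms are $A=D^{-1}K$ and $P=I-A$. Moreover, $b=D^{-1}B=A\mathbf 1$, where $\mathbf 1$ is the vector of ones.

Time is counted in updates. With source value $z_s$, the states $Z=(z_i)$, inputs $U=(u_i)$, errors $E$ and relative measurements $Y=(y_i)$ satisfy

$$
Z(k+1)=Z(k)+U(k),\qquad E=Z-z_s\mathbf 1,\qquad Y=AZ-bz_s=AE. \tag{1}
$$

The nominal law, without DSR, is $U=-Y$.

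### 2.2 Network class

**Assumption 1 (Rooted at the source).** Every agent is linked to the source through a chain of neighbors.

**Assumption 2 (Balanced integer weights).** The weights are integers, and $\sum_{i=1}^n w_{ij}\le d_j$ for every agent $j$.

For example, Assumption 2 holds when any set of agents in an unweighted balanced digraph is connected to the source.

Consider a random walk that moves from $i$ to $j$ with probability $w_{ij}/d_i$ and stops at the time $\theta$ when it reaches $s$. By Assumption 1, $A^{-1}=\sum_{k\ge0}P^k$ exists and is nonnegative. The vector $h=A^{-1}\mathbf 1$ has entries $h_i=\mathbb E_i\theta$. It is also the steady lag of the nominal law behind a unit ramp.

For $1\le m\le H\le m^2$, let $\mathcal N(m,H)$ be the set of networks that satisfy Assumptions 1 and 2 and have

$$
\sum_i d_i\le m,\qquad \max_i h_i\le H.
$$

The following standard bound (cf. [12]) shows that $H=mn$ is always a valid choice.

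**Lemma 1 (Nominal lag).** *Under Assumptions 1 and 2, if $\sum_i d_i\le m$, then $h_i\le mn$ for all $i$.*

**Proof.** Set $h_s=0$. It suffices to show that $h_i-h_j\le m$ whenever $w_{ij}>0$ and $h_i>h_j$. Let $g_l=h_l-h_i$ and $S=\{l:g_l\ge0\}$. Summing $(Kh)_l=d_l$ over $S$ gives

$$
\sum_{l\in S}d_lg_l-\sum_{l,l'\in S}w_{ll'}g_{l'}+\sum_{l\in S,\;l'\notin S}w_{ll'}|g_{l'}|\le m.
$$

The first sum is at least the second by Assumption 2, and the third is at least $h_i-h_j$. ∎

### 2.3 Measures of the response

Let $m'=\sum_i d_i$, and define

$$
\langle x,y\rangle=\frac1{m'}\sum_i d_i\overline{x_i}\,y_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad |x|_1=\frac1{m'}\sum_i d_i|x_i|\le\|x\|.
$$

The mean state is $\bar z=\langle\mathbf 1,Z\rangle$. The following measures refer to responses from $Z(0)=0$.

- The *settling time* $T_s$ is the first time from which $|E(k)|_1\le0.02$ holds for the unit step $z_s\equiv1$.
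- The *cohesion deviation* for the same step is $\Delta=\sum_{k\ge0}|Z(k)-\bar z(k)\mathbf 1|_1$. This is the measure of [1], averaged over the agents and accumulated over all time.
- The *tracking error* $\Lambda$ is the supremum of $|E(k)|_1$ over all $k$ and all sources with $z_s(0)=0$ and $|z_s(k+1)-z_s(k)|\le1$.

### 2.4 Problem: minimize the worst-case response

An *anonymous linear law* has the form

$$
u_i(k)=\sum_{j=0}^k\left[\alpha^z_{kj}\,z_i(j)+\alpha^y_{kj}\,y_i(j)+\alpha^s_{kj}\,b_iz_s(j)\right]. \tag{2}
$$

The real coefficients may depend on $m$, $H$ and $d_i$, but not otherwise on the agent or the network. This form includes the sampled version of the first-order DSR law in [1], momentum methods and Chebyshev filters. The law is *time-invariant and relative* if $\alpha^s=0$ and the other coefficients depend on $k,j$ only through $k-j$.

The problem is to find the least possible order of the suprema of $T_s$, $\Delta$ and $\Lambda$ over $\mathcal N(m,H)$.

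## 3 Proposed approach

### 3.1 Euler circuits and network asymmetry

Set $w_{sj}=d_j-\sum_{i\le n}w_{ij}$ and $w_{ss}=1$. These weights do not enter Eq. (1). Form the multigraph $\mathcal G$ with $w_{ij}$ distinguishable arcs from $i$ to $j$. It is connected, and each node has equal in-degree and out-degree. Therefore it has an Euler circuit, i.e., a cyclic route that uses every arc once.

Choose an Euler circuit uniformly at random, and read it starting from the loop at $s$. Independently, each agent chooses one of its $d_i$ outgoing arcs uniformly. Write $i\prec j$ if the arc chosen by $i$ precedes the arc chosen by $j$. This defines a random linear order of the agents.

**Theorem 1 (Asymmetry of the inverse Laplacian).** *Under Assumptions 1 and 2, the matrix $G=K^{-1}$ satisfies*

$$
G_{ij}-G_{ji}=\Pr(i\prec j)-\Pr(j\prec i). \tag{3}
$$

*In particular, $|G_{ij}-G_{ji}|\le1$.*

**Proof.** The proof counts Euler circuits in two rewired versions of $\mathcal G$. The BEST and matrix-tree theorems [14,15] state that a balanced multigraph without isolated nodes has

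$$
\det K\,\prod_v(\operatorname{outdeg}v-1)! \tag{4}
$$

Euler circuits, where $K$ is its Laplacian with the row and column of one node removed. This includes disconnected multigraphs, for which the determinant is zero.

Let $e_0=(i_0\to j_0)$ be the loop at $s$. Let $e_1=(i_1\to j_1)$ and $e_2=(i_2\to j_2)$ be arcs that leave two distinct agents. For a permutation $\tau$ of $\{0,1,2\}$, let $\mathcal G_\tau$ be obtained by replacing these three arcs with $i_p\to j_{\tau(p)}$. All degrees are unchanged. Let $C_\tau$ be the number of Euler circuits of $\mathcal G_\tau$.

Deleting the three arcs from a circuit leaves three trails, possibly empty, that partition the remaining arcs. Let $N_\sigma$ count the ordered triples of trails that partition the remaining arcs and in which trail $p$ runs from $j_p$ to $i_{\sigma(p)}$. Such a triple closes into a single circuit of $\mathcal G_\tau$ exactly when $\tau\sigma$ is a 3-cycle. Denote the cycle $0\mapsto1\mapsto2\mapsto0$ by $+$ and its inverse by $-$. Then

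$$
C_{\rm id}=N_++N_-,\qquad C_+=N_{\rm id}+N_+,\qquad C_-=N_{\rm id}+N_-.
$$

In $\mathcal G$, the arc $e_1$ precedes $e_2$ exactly when $\sigma=+$. Hence, by Eq. (4),

$$
\Pr(e_1\text{ before }e_2)-\Pr(e_2\text{ before }e_1)=\frac{C_+-C_-}{C_{\rm id}}=\frac{\det K_+-\det K_-}{\det K}, \tag{5}
$$

where $K_\pm$ is the pinned Laplacian of $\mathcal G_\pm$.

Let $\chi_i$ be the unit vectors, with $\chi_s=0$, and set $G_{sj}=0$. An arc $i\to j$ contributes $\chi_i(\chi_i-\chi_j)^T$ to $K$. Therefore

$$
K_\pm=K+[\chi_{i_1}\ \chi_{i_2}]\,Q_\pm\,[\chi_{j_1}\ \chi_{j_2}]^T,\qquad
Q_+=\begin{bmatrix}1&-1\\0&1\end{bmatrix},\quad Q_-=\begin{bmatrix}1&0\\-1&1\end{bmatrix}.
$$

With the $2\times2$ matrix $\Gamma_{pq}=G_{j_pi_q}$, the determinant lemma gives

$$
\frac{\det K_\pm}{\det K}=\det(I+Q_\pm\Gamma)=1+\operatorname{tr}(Q_\pm\Gamma)+\det\Gamma .
$$

Thus the expression in Eq. (5) equals $\Gamma_{12}-\Gamma_{21}=G_{j_1i_2}-G_{j_2i_1}$.

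Finally, average over the arcs $e_1$ that leave $i$ and the arcs $e_2$ that leave $j\ne i$. Since $(KG)_{ij}=0$, the average of $G_{j_1j}$ is $G_{ij}$. Similarly, the average of $G_{j_2i}$ is $G_{ji}$. This gives Eq. (3). ∎

**Remark 1 (Related uses of Euler circuits).** Rewiring of Euler circuits is classical, and it is connected to skew-symmetric matrices in Bouchet's work [16]; see [17] for a recent application to sampling. The identity in Eq. (3) and its spectral consequence below appear to be new.

### 3.2 Slow modes are nearly real

**Corollary 1 (Numerical range).** *For every network in $\mathcal N(m,H)$ and every complex vector $y$ with $\|y\|=1$, the number $\mu=\langle y,A^{-1}y\rangle$ satisfies*

$$
\operatorname{Re}\mu\ge\tfrac12,\qquad |\operatorname{Im}\mu|\le m/\pi,\qquad |\mu|\le\sqrt2\,H. \tag{6}
$$

*In particular, each eigenvalue $\lambda$ of $A$ satisfies $|\operatorname{Im}\lambda|\le(m/\pi)|\lambda|^2$.*

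**Proof.** For a nonnegative matrix $Q$ with adjoint $Q^\dagger=D^{-1}Q^TD$, the Cauchy–Schwarz inequality gives $\|Q\|^2\le\max_i(Q\mathbf 1)_i\,\max_i(Q^\dagger\mathbf 1)_i$. Hence $\|P\|\le1$ by Assumption 2. With $x=A^{-1}y$, this reads $\|x-y\|\le\|x\|$, which is the first bound.

Next, $A^{-1}=GD$ has row sums at most $H$. By Theorem 1, its adjoint $G^TD$ has row sums at most $H+m\le2H$. This gives the third bound.

For the second bound, note that

$$
2\mathrm i\,m'\operatorname{Im}\mu=\sum_{i,j}d_i\overline{y_i}\,(G_{ij}-G_{ji})\,d_jy_j .
$$

Divide $[0,m']$ into intervals of lengths $d_i$, arranged in the order $\prec$, and let $\phi$ equal $y_i$ on the interval of agent $i$. By Eq. (3), the sum is the expectation of

$$
\iint\overline{\phi(u)}\,\operatorname{sgn}(v-u)\,\phi(v)\,du\,dv .
$$

The kernel has the orthogonal eigenbasis $e^{\mathrm i\pi(2l+1)u/m'}$, $l\in\mathbb Z$, with eigenvalues $2\mathrm i\,m'/(\pi(2l+1))$. Since $\int|\phi|^2=m'$, the integral has modulus at most $2m'^2/\pi$, which gives the second bound. The eigenvalue statement follows by taking $y$ to be an eigenvector. ∎

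### 3.3 DSR with two delays

Each agent stores two filtered versions of its own measurement, starting from $X(0)=V(0)=0$:

$$
\begin{aligned}
X(k+1)&=(1-a)X(k)+Y(k),\\
V(k+1)&=\rho^2V(k)+Y(k),\\
U(k)&=-\tfrac13\left[\,Y(k)+\big(Y(k)-aX(k)\big)+\kappa V(k+1)\right].
\end{aligned}\tag{7}
$$

The parameters are

$$
a=\frac1{2m},\qquad \kappa=\frac1{16m},\qquad \delta=\frac1{40\sqrt{mH}},\qquad \rho=1-\delta. \tag{8}
$$

**Remark 2 (Information used).** Eliminating $X$ and $V$ expresses $u_i(k)$ as a fixed combination of $y_i(k)$ and the two preceding values of $u_i$ and $y_i$. Thus the law is time-invariant and relative, and it requires no additional sensing or communication.

**Remark 3 (Roles of the two memories).** The term $\kappa V$ is the usual momentum term, which speeds up the slow, nearly real modes. The term $Y-aX$ compares the measurement with its average over about $2m$ updates. It is a smoothed form of the delayed difference $K[Z(t)-Z(t-\tau)]$ in [1], with a long delay, and it damps the modes that circulate around directed cycles.

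## 4 Performance analysis

The response with the proposed law is bounded first. The matching limits for other laws follow, and then the case without a source.

### 4.1 Response of a single mode

For a constant source, Eqs. (1) and (7) give $E(k)=p_k(3A^{-1})E(0)$. Here $p_k(\nu)$ is the polynomial in $1/\nu$ defined by

$$
\sum_{k\ge0}p_k(\nu)\zeta^{-k-1}=f(\zeta)=\frac{\nu}{\xi\,(\nu+\Phi)},\qquad
\Phi=\frac1\xi+\frac1{\xi+a}+\frac{\kappa\zeta}{\xi(\xi+\eta)}, \tag{9}
$$

with $\xi=\zeta-1$ and $\eta=1-\rho^2$. By Corollary 1, the numerical range of $3A^{-1}$ lies in

$$
\Omega=\{\nu:\ \operatorname{Re}\nu\ge\tfrac32,\ |\operatorname{Im}\nu|\le m,\ |\nu|\le5H\}.
$$

**Lemma 2 (Uniform decay).** *For all $\nu\in\Omega$, the function $f$ has no poles in $|\zeta|>\rho$, and $|p_k(\nu)|\le351\rho^k$.*

**Proof.** Let $r=|\zeta|=\rho+t$, with $t>0$ and $\zeta\ne1$. The main step is to show that

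$$
|f(\zeta)|\le43/t. \tag{10}
$$

The following consequences of Eq. (8) are used throughout:

$$
a\le\tfrac12,\quad \delta\le\tfrac a{20},\quad \eta<2\delta,\quad \kappa=\tfrac a8=100H\delta^2,\quad |\xi+a|\ge0.95a,\quad t\le|\xi|+\delta .
$$

*Case 1: $|\xi|<2\delta$.* The number $\kappa\zeta/(\xi+\eta)=\kappa/(1-\rho^2/\zeta)$ has positive real part and modulus at least $\kappa\rho/(4\delta)\ge24H\delta$. Adding $1$ to it therefore gives a modulus of at least $\max(1,24H\delta)$. Since $|\xi/(\xi+a)|<1/8$, it follows that $|\xi\Phi|\ge21H\delta$. On the other hand, $|\xi\nu|\le10H\delta$. Hence $|f|\le5/(11\delta)<2/t$.

In the remaining cases, $t\le\frac32|\xi|$. Since $|f|\le|\xi|^{-1}(1+|\Phi|/|\nu+\Phi|)$, it suffices to show that

$$
|\Phi|/|\nu+\Phi|\le41|\xi|/t. \tag{11}
$$

*Case 2: $|\xi|\ge a$.* For real $c>0$,

$$
\operatorname{Re}\frac1{\zeta-c}=\frac{r^2-c^2}{2c|\zeta-c|^2}-\frac1{2c}\ge\frac{r-c}{|\zeta-c|^2}-\frac1{2c}.
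$$

Apply this with $c=1$ and $c=1-a$. The two constants $1/(2c)$ sum to at most $\frac32\le\operatorname{Re}\nu$. Since $|\xi+a|\le2|\xi|$ and $|\xi+\eta|\ge0.9|\xi|$,

$$
|\xi|^2\operatorname{Re}(\nu+\Phi)\ge(t-\delta)+\frac{t+a-\delta}4-\frac{\kappa(1+t)}{0.9}\ge t.
$$

Moreover, $|\xi\Phi|\le2+a/|\xi+a|+\kappa(1+|\xi|)/(0.9|\xi|)<4$. This gives Eq. (11).

*Case 3: $2\delta\le|\xi|<a$ and $|\operatorname{Im}\xi|\ge|\xi|/2$.* Using $\xi(\xi+\eta)/\zeta=\zeta+\rho^2/\zeta-1-\rho^2$,

$$
\operatorname{Im}\Phi=-\operatorname{Im}\xi\left[\frac1{|\xi|^2}+\frac1{|\xi+a|^2}+\frac{\kappa(r^2-\rho^2)}{|\xi|^2|\xi+\eta|^2}\right].
$$

The first term contributes at least $1/(2a)=m\ge|\operatorname{Im}\nu|$ in modulus. As $r^2-\rho^2\ge2\rho t$,

$$
|\nu+\Phi|\ge\frac{\kappa\rho t}{|\xi|\,|\xi+\eta|^2}.
$$

Also, $|\xi\Phi|\le2.1+1.5\kappa/|\xi+\eta|$ and $|\xi+\eta|\le\min(2|\xi|,\,8.8\kappa)$. The ratio in Eq. (11) is thus at most $(2.1\cdot8.8+1.5)\,2|\xi|/(\rho t)\le41|\xi|/t$.

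*Case 4: $2\delta\le|\xi|<a$ and $|\operatorname{Im}\xi|<|\xi|/2$.* If $\operatorname{Re}\xi<0$, then $r^2\le1-|\xi|(\sqrt3-|\xi|)<1-2\delta<\rho^2$, which is excluded. So $|\arg\xi|<\pi/6$, and by conjugation one may take $\arg\xi\ge0$. Since $0\le\arg\zeta\le\arg(\xi+\eta)\le\arg\xi$, each term of $\Phi$ has its argument in $(-\pi/3,0]$. Hence $|\nu+\Phi|\ge\operatorname{Re}\Phi\ge|\Phi|/2$, which gives Eq. (11).

This proves Eq. (10), which also excludes poles in $|\zeta|>\rho$.

The passage to the time domain follows LeVeque and Trefethen [18]. Spijker's lemma [19] states that a quotient $f$ of polynomials of degree at most $N$, with no poles on a circle, satisfies $\oint|f'|\,|d\zeta|\le2\pi N\max|f|$ on that circle. Here $N=3$. Integrating Cauchy's formula by parts on the circle with $t=\rho/(k+1)$ gives

$$
|p_k(\nu)|=\frac1{2\pi(k+1)}\left|\oint\zeta^{k+1}f'(\zeta)\,d\zeta\right|\le\frac{3\cdot43\,r^{k+1}}{(k+1)t}\le129e\,\rho^k\le351\rho^k.\qquad ∎
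$$

### 4.2 Cohesion with DSR

**Theorem 2 (Response with two delays).** *Let $C_0=850$. On every network in $\mathcal N(m,H)$, the law in Eq. (7) satisfies, for any initial state and any source,*

$$
\|E(k)\|\le C_0\Big(\rho^k\|E(0)\|+\sum_{j=1}^k\rho^{k-j}|z_s(j)-z_s(j-1)|\Big). \tag{12}
$$

*Consequently, $T_s\le430\sqrt{mH}$, and both $\Delta$ and $\Lambda$ are at most $40C_0\sqrt{mH}$.*

**Proof.** The Crouzeix–Palencia theorem [20] states that $\|p(M)\|\le(1+\sqrt2)\sup|p|$, where the supremum is over the numerical range of $M$ and $p$ is analytic near that set. With Lemma 2, it gives $\|p_k(3A^{-1})\|\le C_0\rho^k$. By superposition,

$$
E(k)=p_k(3A^{-1})E(0)-\sum_{j=1}^k\big(z_s(j)-z_s(j-1)\big)\,p_{k-j}(3A^{-1})\mathbf 1,
$$

which gives Eq. (12). The remaining claims follow from $\ln(50C_0)<10.7$, $\sum_k\rho^k=1/\delta$ and $\|Z-\bar z\mathbf 1\|\le\|E\|$. ∎

**Remark 4 (Ideal cohesive transition).** Let $z_s(k)=1-(1-\alpha)^k$ with $0<\alpha\le1$, which is the sampled ideal response of [1]. From rest, Eq. (12) gives $\|E(k)\|\le40C_0\,\alpha\sqrt{mH}$ throughout the transition. The input $U$ is the response of the network to the source increments, whose total variation is $2\alpha$. Hence $\|U(k)\|\le2(1+C_0)\alpha$, independently of the network size.

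### 4.3 Limits for anonymous linear laws

Below, $c$, $C$, $m_0$ and $n_0$ are positive absolute constants.

Suppose that all $d_i=2$, that $Z(0)=0$, and that the source trajectory is fixed. Induction in Eq. (2) shows that $Z(k)=q(P)b$, where $q(x)=\sum_{j=1}^kc_jx^{j-1}$ does not depend on the network. In terms of the walk,

$$
z_i(k)=\sum_{j=1}^kc_j\Pr\nolimits_i(\theta=j). \tag{13}
$$

A fast response on an undirected path requires large coefficients $c_j$. Directed rings prevent the coefficients from being large. The next lemma compares these two effects.

**Lemma 3 (Test networks).** *Let $m_0\le m\le H\le m^2$. There is a family of networks in $\mathcal N(m,H)$ such that any real polynomial $q$ of degree less than $k_0$ that satisfies*

$$
|q(P)b-\mathbf 1|_1\le\tfrac14\quad\text{on every network of the family} \tag{14}
$$

*has $k_0\ge c\sqrt{mH}$. Each network has at most $m/6$ agents, which form a weakly connected graph, and each agent has exactly two neighbors, both of unit weight.*

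**Proof.** Let $\ell=\lfloor m/24\rfloor$ and $R=\lfloor\sqrt H/24\rfloor\le\ell$.

*Step 1: construction.* The first network is the undirected path with agents $1,\dots,4R-1$ and both ends connected to the source. Its lag is $h_i=i(4R-i)\le H$.

The other networks are built from *cells*. A cell is a pair of agents with two inputs $(x,y)$. If $x\ne y$, its first agent senses the first agents of $x$ and $y$, and its second agent senses their second agents. An input may also be the source. If $x=y$, both agents sense both agents of the cell $x$, and the new cell is called a *delay cell*. The two agents of a cell have the same response, so the walk can be considered on cells. Assumption 2 holds because no cell below is used more than twice as an input.

For a binary string $\epsilon$ of length $g$, define a *block* fed by a cell $x$ recursively. The empty block has no cells, and its output is $x$. For $\epsilon=(\epsilon_1,\epsilon')$:

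1. Create two cells with inputs $(x,s)$.
2. Let the first feed the block of $\epsilon'$, with output $u$.
3. Let the second feed a line of $2g-2$ delay cells, with output $v$.
4. Create the output cell, with inputs $(u,v)$ if $\epsilon_1=1$ and $(u,s)$ otherwise.

A walk from the output either stops at the source or reaches $x$ after exactly $2g$ steps. The probability $\omega(\epsilon)$ of reaching $x$ satisfies $\omega(\epsilon)=(\epsilon_1+\omega(\epsilon'))/4$, and it is $1$ for the empty block.

For each $\epsilon$ with $2^g\le m$, form a ring as follows. A base cell $o$ feeds a line of $\ell-2g-3$ delay cells, which feeds the block of $(1,\epsilon)$. The inputs of $o$ are the output of this block and the source. A walk from $o$ either stops or first returns after exactly $\ell$ steps. The return probability is

$$
\gamma_\epsilon=\frac18\Big(1+4^{-g}+\sum_{i=1}^g\epsilon_i4^{-i}\Big)\in\Big(\frac18,\frac14\Big]. \tag{15}
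$$

For large $m$, the ring has $\ell+(g+1)^2\le2\ell$ cells. Its lag is at most $2\ell$, since a walk visits $o$ once per lap and then stops with probability $1/2$.

*Step 2: choice of scale.* In the ring with $g=0$, at least $\ell-2-k_0$ of the $\ell+1$ cells have zero response, by Eq. (13). Hence Eq. (14) implies that $k_0\ge\ell/2$. Let $J=2^g$ be the least power of two with $k=J\ell\ge k_0$, so that $k\le2k_0$. It suffices to prove that

$$
k^2\ge R^2\ell/32. \tag{16}
$$

This is immediate if $k>R^2/2$. Therefore assume that $k\le R^2/2$, which also gives $J\le m$.

*Step 3: the path requires large coefficients.* By Eq. (14), the responses of the agents $R\le i\le3R$ on the path sum to at least $R$. Let $S_j$ be a simple random walk on the integers, started at $0$. Its first passage to $i>0$ occurs at time $j$ with probability $(i/j)\Pr(S_j=i)$ [21]. Counting both ends of the path and using Hoeffding's inequality,

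$$
\sum_{i=R}^{3R}\Pr\nolimits_i(\theta=j)\le\frac{6R}j\Pr(S_j\ge R)\le\frac{6R}je^{-R^2/(2j)}.
$$

The right side increases with $j$ for $j\le R^2/2$. By Eq. (13),

$$
\sum_j|c_j|\ge\frac k6\,e^{R^2/(2k)}. \tag{17}
$$

*Step 4: one ring.* Write $q(x)=\sum_{r=0}^{\ell-1}x^rq_r(x^\ell)$, where $\deg q_r<J$. Fix a string of length $g$, and let $\gamma=\gamma_\epsilon$ and $\varrho=\gamma^{1/\ell}$. In this step, $P$ and $b$ refer to the walk on cells.

Consider polynomials modulo $x^\ell-\gamma$, with the norm

$$
\Big\|\sum_{r<\ell}a_rx^r\Big\|_*=\sum_{r<\ell}|a_r|\varrho^r .
$$

Multiplication by $x$ multiplies this norm by exactly $\varrho$. Since $\chi_o^TP^\ell=\gamma\chi_o^T$, the row vector

$$
\psi=\sum_{t=0}^{\ell-1}x^{\ell-1-t}\chi_o^TP^t
$$

satisfies $\psi P=x\psi$. Hence $q(x)\,\psi b=\psi\,q(P)b$. A walk visits each cell at most once per lap, so each entry of $\psi$ has norm at most $1$. By Eq. (14),

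$$
\|q(x)\,\psi b\|_*\le\sum_{\text{cells }i}|(q(P)b)_i|\le\tfrac52\ell. \tag{18}
$$

Next, $\psi b=\sum_t\phi_tx^{\ell-1-t}$, where $\phi_t=\Pr_o(\theta=t+1)$ for $0\le t<\ell$. Here $\phi_0=1/2$. The other $\phi_t$ sum to $1/2-\gamma\le3/8$ and vanish for $t>2g+2$. For large $m$, $\varrho^{-(2g+2)}\le7/6$. Therefore

$$
\|q(x)\,\psi b\|_*\ge\varrho^{\ell-1}\Big(\frac12-\frac38\cdot\frac76\Big)\|q\|_*\ge\frac{\|q\|_*}{128}\ge\frac1{1024}\sum_r|q_r(\gamma)|.
$$

With Eq. (18), this gives

$$
\sum_r|q_r(\gamma_\epsilon)|\le2560\,\ell. \tag{19}
$$

*Step 5: interpolation between rings.* Interpolate each $q_r$ at the $J$ points $\gamma_\epsilon$. If two strings first differ at position $i$, then Eq. (15) gives $|\gamma_\epsilon-\gamma_{\tilde\epsilon}|\ge4^{-i}/12$. For a given $\epsilon$, there are $2^{g-i}$ such strings $\tilde\epsilon$. The absolute values of the coefficients of each Lagrange basis polynomial therefore sum to at most

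$$
\prod_{\tilde\epsilon\ne\epsilon}\frac{1+\gamma_{\tilde\epsilon}}{|\gamma_\epsilon-\gamma_{\tilde\epsilon}|}\le\prod_{i=1}^g\big(4^{i+2}\big)^{2^{g-i}}\le256^J .
$$

By Eq. (19), $\sum_j|c_j|\le2560\,k\,256^J$. Comparison with Eq. (17) yields

$$
\frac{R^2}{2k}\le\ln15360+J\ln256\le16J=\frac{16k}\ell ,
$$

which is Eq. (16). ∎

**Theorem 3 (Optimality of the order $\sqrt{mH}$).** *Let $m_0\le m\le H\le m^2$, and fix an anonymous linear law.*

*(i) The suprema of $T_s$ and of $\Lambda$ over $\mathcal N(m,H)$ are at least $c\sqrt{mH}$.*

*(ii) If the law is time-invariant and relative, and its step response converges to $\mathbf 1$ on every network in $\mathcal N(m,H)$, then the supremum of $\Delta$ is also at least $c\sqrt{mH}$.*

**Proof.** Let $T_*$, $\Lambda_*$ and $\Delta_*$ be the three suprema. Each may be assumed finite.

(i) The step response at time $T_*$ satisfies Eq. (14). So does $Z(k)/k$ for the ramp $z_s(j)=j$, at $k=\lfloor4\Lambda_*\rfloor+1$. Lemma 3 gives both bounds.

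(ii) The aim is to combine values of the step response into a polynomial that satisfies Eq. (14). Consider two reference cells. In the first, each agent senses its partner and the source. In the second, each agent senses its partner and the corresponding agent of the first cell. Let their step responses be $z'(k)$ and $z''(k)$.

Add $\lceil n/4\rceil$ copies of this pair of cells to a test network with $n$ agents. The result has at most $3n$ agents and belongs to $\mathcal N(m,H)$. The test network, the first cells and the second cells each contain at least one sixth of its agents. With $S=6\Delta_*$, it follows that

$$
\sum_k|z'(k)-z''(k)|\le S,\qquad \sum_k|Z(k)-z'(k)\mathbf 1|_1\le S, \tag{20}
$$

where $Z$ and the norm refer to the test network alone.

Let $F(x)=\sum_kz'(k)x^k$ and $T(x)=(1-x)F(x)$ for $|x|<1$. Since $z'(k)\to1$, $T(x)\to1$ as $x\uparrow1$. The second cell responds to the first as the first responds to the source, so $z''$ has generating function $TF$. By Eq. (20),

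$$
|T(x)\,(1-T(x))|\le S|1-x|. \tag{21}
$$

Set $N=\max(2,16S)$, $x_0=1-1/N$ and $x_1=1-1/(2N)$. By Eq. (21), $T\ne1/2$ on $[x_0,1)$. Hence $T(x_0)>1/2$ and $F(x_0)>N/2$. Eq. (21) also gives $|T|\le1+S|1-x|$, so that $|F|\le2N+S$ for $|x|\le x_1$.

Let $k_0=\lceil5N\rceil$ and $\Sigma=\sum_{k\le k_0}|z'(k)|$. Suppose that $\Sigma\le N/4$. The tail of the series of $F$ beyond $k_0$ is then bounded by $2.4N$ on $|x|\le x_1$. By the Schwarz lemma, its modulus at $x_0$ is at most

$$
2.4N(x_0/x_1)^{k_0}\le2.4Ne^{-5/2}<N/4 .
$$

This contradicts $F(x_0)>N/2$. Hence $\Sigma>N/4\ge4S$.

By Eq. (20), the vector $\Sigma^{-1}\sum_{k\le k_0}\operatorname{sgn}(z'(k))Z(k)$ is within $1/4$ of $\mathbf 1$ on every test network. It has the form $q(P)b$ with one polynomial $q$ of degree less than $k_0$. Lemma 3 gives $k_0\ge c\sqrt{mH}$, and the bound on $\Delta_*$ follows for large $m$. ∎

**Remark 5 (Slower transitions do not help).** Part (ii) places no restriction on the settling time. Within that class of laws, the order of the worst-case deviation cannot be reduced by slowing the response.

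### 4.4 Average consensus without a source

For $d\ge2$, let $\mathcal B(n,d)$ be the set of unweighted, strongly connected, balanced digraphs with at most $n$ agents and at most $d$ neighbors per agent. The measurement is $Y=LZ/d$, where $L$ is the graph Laplacian. The laws are those of Eq. (2) without the source term, and their coefficients may depend on $n$ and $d$.

Let $\bar z_0$ be the ordinary average of $Z(0)$. The *averaging time* of a law is the least $T$ such that

$$
\|Z(k)-\bar z_0\mathbf 1\|_2\le0.02\,\|Z(0)-\bar z_0\mathbf 1\|_2
$$

for all $k\ge T$, all initial states and all networks in $\mathcal B(n,d)$.

A *one-delay law* has constant real gains and the form

$$
U(k)=(1-\beta_0)U(k-1)-\beta_1Y(k)+(\beta_1-\beta_2)Y(k-1). \tag{22}
$$

This includes the heavy-ball and constant-gain Nesterov methods, and the accelerated DSR of [7].

**Theorem 4 (Optimal averaging time).** *The following statements hold for $n\ge n_0$.*

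*(i) With $m=dn$ and $H=dn^2$, the law in Eq. (7) satisfies*

$$
\|Z(k)-\bar z_0\mathbf 1\|_2\le C_0\Big(1-\frac1{40\,d\,n^{3/2}}\Big)^k\|Z(0)-\bar z_0\mathbf 1\|_2
$$

*on every network in $\mathcal B(n,d)$. Its averaging time is at most $430\,d\,n^{3/2}$.*

*(ii) Every anonymous linear law has averaging time at least $c\,n^{3/2}$.*

*(iii) For every one-delay law, some network in $\mathcal B(n,d)$ has a nonconsensus mode with a characteristic root of modulus at least $1-C/n^2$.*

**Proof.** (i) Add self-weights so that every $d_i=d$. Treating one agent as the source gives a network in $\mathcal N(dn,dn^2)$, by Lemma 1. Let $G$ be the inverse of its pinned Laplacian.

The matrix $L/d$ is invertible on the invariant subspace of vectors with zero sum. Let $M$ be its inverse there. For $y$ in this subspace, let $y'$ omit the entry of the chosen agent. The vector $dGy'$, extended by zero, solves $(L/d)x=y$, where the omitted equation holds because both sides sum to zero. It therefore differs from $My$ by a multiple of $\mathbf 1$, and $y^*My=y'^*(dG)y'$. Thus $M$ inherits the last two bounds in Eq. (6). The first bound follows as before, because $I-L/d$ is doubly stochastic. The proof of Theorem 2 now applies to $E=Z-\bar z_0\mathbf 1$.

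(ii) Take the test networks of Lemma 3 with $m=2n$ and $H=m^2$. In each, the number of source links equals $\sum_j\big(2-\sum_iw_{ij}\big)$, with both sums over the agents. Assign each source link to an agent $j$ so that $j$ receives $2-\sum_iw_{ij}$ of them.

Take two copies of the network, labeled $+$ and $-$. If the source link of agent $i$ is assigned to $j$, introduce a connecting agent that senses $j^+$ and $j^-$ and replaces the source as a neighbor of $i^+$ and $i^-$. The new graph is connected, has at most $n$ agents, and has all in-degrees and out-degrees equal to two. Hence it belongs to $\mathcal B(n,d)$.

On these graphs, the state at the averaging time $T$ is $p(I-L/2)Z(0)$ for one polynomial $p$ of degree at most $T$. Constant initial states force $p(1)=1$. Now start the two copies at $+1$ and $-1$, and the connecting agents at $0$. The connecting agents remain at $0$, and the $+$ copy reaches $p(P)\mathbf 1$. Hence $\|p(P)\mathbf 1\|\le0.02$. Since $b=(I-P)\mathbf 1$, the polynomial $q(x)=(1-p(x))/(1-x)$ satisfies Eq. (14). Lemma 3 gives the bound.

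(iii) Let $N$ be the largest multiple of four with $2N\le n$. Consider the undirected ring of $N$ agents and the directed ring of $N$ delay cells. Between them, the matrices $L/2$ have the eigenvalues $1$, $2$, $u$ and $u+\mathrm iv$, where

$$
u=1-\cos(2\pi/N),\qquad v=\sin(2\pi/N),\qquad u\le v^2 .
$$

After the factor $2/d$ is absorbed into the gains, the characteristic equation for an eigenvalue $\lambda$ is

$$
\xi^2+(\beta_0+\beta_1\lambda)\xi+\beta_2\lambda=0,\qquad \xi=\zeta-1 .
$$

One may assume that $|\zeta|<1$ for all the roots, so that $\operatorname{Re}\xi<0$ and $|\xi|<2$. Let $\sigma=\beta_0+\beta_1u$. The sums and products of the roots for $\lambda=1,2,u$ give $|\beta_1|<4$, $0<\sigma<4$ and $\beta_2>0$.

For $\lambda=u+\mathrm iv$, expanding in terms of the roots $\xi_1,\xi_2$ gives the Hurwitz condition

$$
\sigma^2\beta_2u+\sigma\beta_1\beta_2v^2-\beta_2^2v^2=\operatorname{Re}\xi_1\,\operatorname{Re}\xi_2\,|\xi_1+\overline{\xi_2}|^2>0 .
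$$

Hence $\beta_2<\sigma^2+\sigma\beta_1<8\sigma$. For $\lambda=u$, the roots then satisfy

$$
|1/\xi_1+1/\xi_2|=\sigma/(\beta_2u)>1/(8u).
$$

So one of them has $|\xi|<16u\le32\pi^2/N^2$, as required. ∎

## 5 Examples and discussion

### 5.1 A three-agent example

Let agent 1 sense the source and agent 3, let agent 2 sense agent 1, and let agent 3 sense agent 2. Then

$$
K=\begin{bmatrix}2&0&-1\\-1&1&0\\0&-1&1\end{bmatrix},\qquad
G=\begin{bmatrix}1&1&1\\1&2&1\\1&2&2\end{bmatrix}.
$$

After the loop at the source, the only Euler circuit visits $s,1,3,2,1,s$. Agent 3 always precedes agent 2, in agreement with $G_{32}-G_{23}=1$. Agent 1 is first or last with equal probability, in agreement with $G_{1j}=G_{j1}$.

### 5.2 Sharpness and the role of integer weights

For a directed chain of $n$ agents, $m=n$, and $G-G^T$ has entries $\operatorname{sgn}(i-j)$ and norm $\cot(\pi/2n)$. Thus the constant $1/\pi$ in Eq. (6) is asymptotically sharp.

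Balance alone is not sufficient for Corollary 1. Consider a ring without a source, with weights $1+1/n$ in one direction and $1-1/n$ in the other. Then $L/2$ has an eigenvalue $\lambda\sim(2\pi^2+2\pi\mathrm i)/n^2$, for which $|\operatorname{Im}(1/\lambda)|$ is of order $n^2$ rather than $n$. Integer weights exclude such weak circulation. They arise whenever each agent counts all of its neighbors equally.

### 5.3 Limitations and future work

The constants have not been optimized, and the stated bounds improve on the nominal law only for large networks. The errors are averages over the agents. Since $\max_i|E_i|\le\sqrt m\,\|E\|$, Theorem 2 bounds the settling time of the worst agent with an additional factor of order $\log m$. The law needs the bounds $m$ and $H$, and the network must be fixed, with exact weights and noise-free measurements.

The lower bounds concern the worst case over a class of networks. They do not apply to laws that are tuned to a known graph, use agent identities, or identify the graph through nonlinear computations. It remains open whether identities alone permit a linear law that is faster than order $n^{3/2}$.

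## 6 Conclusions

On a balanced digraph with integer weights, the asymmetry of the inverse pinned Laplacian is an average over Euler circuits, and so the slow modes are nearly real. This allows one DSR law with two delays to achieve settling time, cohesion deviation and tracking error of order $\sqrt{mH}$, using only the bounds $m$ and $H$. The order is optimal in the worst case for the classes of anonymous linear laws in Theorem 3. For average consensus on unweighted balanced digraphs of bounded degree, the optimal time among anonymous linear laws is of order $n^{3/2}$.
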